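# The Query Complexity of Learning Dominating Sets with Graph Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Downey, Evans and Fellows showed that the dominating sets of a hidden $n$-vertex graph can be learned with $O(n^2)$ membership and equivalence queries when hypotheses may be circuits. We study the cost of requiring hypotheses to be graphs. A hypothesis may have $r$ auxiliary vertices, which must be dominated but cannot be selected; their algorithm can be run with $r=n$. Our results are unconditional and count queries, with no limit on computation.

(1) For $r=0$, exponentially many queries are necessary, even if the hidden graph is a tree. This answers a question of Clark, Evans, Fellows and Wallis.

(2) For $r=n-s$, the logarithm of the optimal number of queries is $1+s^2/n$, up to a factor $n^{o(1)}$, throughout the range $0\le s\le n$. The threshold for polynomially many queries lies at $s=n^{1/2+o(1)}$. The lower bound combines a construction of Ruzsa–Szemerédi type with the finite field Kakeya theorem.

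(3) For fixed $k$ and $r=0$, learning the $k$-element dominating sets takes $(1-o(1))\binom nk$ queries, so brute force is asymptotically optimal. For every fixed $\delta>0$, these sets are not fixed-parameter learnable with $r\le n-n^\delta$.

## 1. Introduction

Can the dominating sets of a graph be learned by a Learner whose guesses are graphs? Three results of Downey, Evans and Fellows [6], developed further with Clark and Wallis in [5], lead to this question.

(1) Independent sets and vertex covers can be learned with $O(n^2)$ equivalence queries, each of which is a graph on the given vertex set.

(2) Dominating sets can be learned with $O(n^2)$ membership queries and *extended* equivalence queries, in which the hypothesis is a circuit [6, Proposition 4].

(3) With these same queries, the $k$-element dominating sets can be learned in time polynomial in $n$ and $k$ if and only if DNF formulas can be learned in polynomial time [6, Theorem 2].

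Problem (4) of [5] asks whether the extended queries in (2) can be replaced by graphs, as in (1), while keeping polynomial time. We know of no earlier superpolynomial lower bound for this problem.

The hypotheses used in (2) are close to being graphs. Each is a list of at most $n$ neighborhoods that a set must meet. To turn the list into a graph, make the given vertex set $V$ a clique and add one *auxiliary* vertex for each neighborhood on the list. The subsets of $V$ that dominate this graph are the ones the hypothesis accepts.

We may therefore ask how many auxiliary vertices are needed. Write $Q(n,r)$ for the optimal number of membership and equivalence queries when a hypothesis graph may have at most $r$ auxiliary vertices. Thus $Q(n,n)=O(n^2)$, and the question of [5] concerns $Q(n,0)$.

**Theorem 1.** *For $n\ge4$ we have $Q(n,0)\ge 3^{\lfloor (n-1)/3\rfloor}$. For odd $n\ge3$, at least $2^{(n-1)/2}$ queries are needed with $r=0$ even if the hidden graph is known to be a tree.*

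The proof is short, but a single auxiliary vertex defeats its construction. Our main theorem shows that nevertheless almost all $n$ auxiliary vertices are necessary.

**Theorem 2.** *Let $0\le s\le n$.*

*(a) For every $\delta>0$ and all $n\ge n_0(\delta)$, we have $\log_2 Q(n,n-s)\ge s^2/n^{1+\delta}$.*

*(b) We have $\log_2 Q(n,n-s)=O\big((1+s^2/n)\log^2 n\big)$.*

*(c) For every fixed $\delta>0$, $Q(n,n-s)$ is bounded by a polynomial in $n$ when $s\le n^{1/2-\delta}$.*

So $n^{1/2-\delta}$ vertices can be saved at polynomial cost in queries, and $n^{1/2+\delta}$ cannot. Hypothesis graphs of order $1.99n$ still require $2^{n^{1-o(1)}}$ queries.

One might expect the exponent to be exactly of order $s^2/n$ for large $s$. It is not, so some loss in (a) is unavoidable.

**Theorem 3.** *For every fixed $\varepsilon>0$ we have $Q(n,\lfloor\varepsilon n\rfloor)=2^{o(n)}$.*

For the $k$-element dominating sets, [6] notes that the best algorithm then known made $O(n^k)$ queries. It asks whether they are *fixed-parameter learnable*, that is, learnable in time $F(k)n^\alpha$ with $\alpha$ independent of $k$. Let $Q_k(n,r)$ be the analogue of $Q(n,r)$ for this problem. Testing every $k$-set gives $Q_k(n,0)\le\binom nk+1$.

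**Theorem 4.** *(a) For $k\ge1$ and $n\ge 2k+1$, we have $Q_k(n,0)\ge\binom{n-k-1}{k}$.*

*(b) Let $k\ge2$, $1\le s\le n$ and $t=\lfloor (s-1)/(2k)\rfloor$. If $t^k\ge n$, then $Q_k(n,n-s)\ge t^{k-1}/(k2^k)$.*

For $s=\lceil n^\delta\rceil$ and fixed $k>1/\delta$, the bound in (b) has order $n^{\delta(k-1)}$. This excludes fixed-parameter learnability with these hypotheses.

It is remarked in [6] that, when membership queries are allowed, learnability seems not to pass from a concept to its sets of a given size. Theorems 2(c) and 4(b) confirm this for query complexity with $n-\lceil n^{1/3}\rceil$ auxiliary vertices.

Theorem 4 does not address circuit hypotheses. With unrestricted hypotheses and computation, the halving algorithm needs only $O(n^2)$ queries.

## 2. Preliminaries and Overview

### The Learning Model

We use Angluin's model of exact learning [2]. The *Teacher* holds a graph $G$ on a set $V$ of $n$ vertices, and the *Learner* knows $V$. We write $N[z]$ for the closed neighborhood of $z$. A set is *dominating* if it meets every closed neighborhood.

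**Definition 1.** An *$r$-hypothesis* is a graph $H$ whose vertex set consists of $V$ and at most $r$ further vertices. It *accepts* $S\subseteq V$ if $S$ is a dominating set of $H$, and *rejects* $S$ otherwise.

The Learner has two kinds of query.

(1) *Membership query:* does $G$ accept the set $S\subseteq V$?

(2) *Equivalence query:* does the $r$-hypothesis $H$ accept the same subsets of $V$ as $G$? If not, the Teacher returns a set on which they disagree.

The Learner finishes when an equivalence query is answered positively. Then $Q(n,r)$ is the least worst-case number of queries of a deterministic Learner. In defining $Q_k(n,r)$, membership queries, counterexamples and correctness refer only to $k$-element subsets of $V$. Following [6], we call this problem the $k$th *slice*.

It matters that every vertex of $H$ must be dominated, as in [5] and [6]. If vertices could be exempted, any list of neighborhoods of $G$ would be represented by $G$ itself, and $O(n^2)$ queries would suffice.

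For a vertex $z$ of $H$, its *non-neighborhood* is $\overline N_H(z)=V\setminus N_H[z]$. A set is rejected exactly when it lies in some non-neighborhood. In particular, every maximal rejected set equals a non-neighborhood. We also have

$$z\in\overline N_H(z')\iff z'\in\overline N_H(z)\qquad(z,z'\in V).\tag{$*$}$$

### The Adversary

The following argument is standard. It goes back to Angluin [2], [3], and underlies the characterizations of query complexity in [10] and [11].

**Lemma 1.** *Let $f$ classify each subset of $V$ as accepted or rejected, and suppose no $r$-hypothesis agrees with $f$ everywhere. Suppose there is a random graph $G$ on $V$ that, for each fixed $S$, disagrees with $f$ on $S$ with probability at most $\eta$. Then $Q(n,r)\ge1/\eta$. The same holds for $Q_k(n,r)$ when only $k$-sets are considered.*

**Proof.** For each $r$-hypothesis $H$, fix a set $S_H$ on which $H$ and $f$ disagree. The Teacher returns $S_H$ whenever it is a valid counterexample.

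Simulate the Learner for $t$ queries, answering membership queries by $f$ and answering each hypothesis $H$ with $S_H$. The simulation involves at most $t$ sets, which do not depend on $G$. With probability at least $1-t\eta$, the graph $G$ agrees with $f$ on all of them. In that case the simulation is the real interaction, and the Learner has not finished. □

By fixing its coins, we see that a randomized Learner also finishes within $t$ queries with probability at most $t\eta$. All our lower bounds therefore hold, up to a constant factor, for randomized Learners.

### Two Combinatorial Theorems

**Fact 1.** (Dvir, Kopparty, Saraf and Sudan [8, Theorem 1], strengthening Dvir [7].) *A subset of $\mathbb F_q^d$ containing a line in every direction has at least $(q/2)^d$ points.*

**Fact 2.** (Ruzsa and Szemerédi [14]; see [1, §3.1].) *Fix $\alpha>0$. Suppose a graph has at most $2n$ vertices, and its edges can be partitioned into induced matchings, each of size at least $\alpha n$. Then it has $o(n^2)$ edges.*

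### Overview

A maximal non-dominating set reveals a neighborhood $N[u]$, but does not reveal its center $u$. To put this neighborhood into a hypothesis, the Learner must either spend an auxiliary vertex or choose a center in $V$. By $(*)$, choosing a center affects the neighborhoods of other vertices, and so commits the Learner to rejecting further sets.

It is known that not every monotone family arises from domination in a graph; see [12]. We need a family that cannot be represented even with many auxiliary vertices, yet is close to a random graph in the sense of Lemma 1. We treat $r=0$ in §3 and general $r$ in §4. The upper bounds are in §5 and the slices in §6.

## 3. Without Auxiliary Vertices Learning is Exponential

The example adds one vertex to the disjoint triangles of Moon and Moser [13].

**Proof of Theorem 1.** Fix $v\in V$. Partition $V\setminus\{v\}$ into $m=\lfloor(n-1)/3\rfloor$ blocks $K_1,\dots,K_m$, each of size at least 3. Let $f$ accept the sets that meet every block.

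Choose $w_i\in K_i$ uniformly and independently. In $G$, each block is a clique, and $v$ is joined to every other vertex except $w_1,\dots,w_m$. There are no further edges.

Since $N[w_i]=K_i$, every dominating set is accepted by $f$. A set accepted by $f$ dominates all the blocks, and fails to dominate $v$ only if it equals $\{w_1,\dots,w_m\}$. So we may take $\eta=3^{-m}$.

Suppose a graph $H$ on $V$ agrees with $f$. Each $V\setminus K_i$ is a maximal rejected set, so $K_i=N_H[u_i]$ for some $u_i\in K_i$. The set $\overline N_H(v)$ is rejected, so it misses some $K_i$. Then $u_i$ is adjacent to $v$, which gives $v\in K_i$, a contradiction. Lemma 1 now applies.

For odd $n$, use blocks of size 2. Then $G$ is a tree and $\eta=2^{-(n-1)/2}$. □

## 4. Almost All the Auxiliary Vertices are Needed

### A Robust Set System

We first build a set system with many hitting sets $A_v$. None of them contains a small hitting set, and many elements must be deleted to destroy them all.

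**Lemma 2.** *Let $0<\gamma<1$, and let $M$ be a sufficiently large integer. There are sets $U$ and $P$, each of size at most $M$, and subsets $A_v,C_p\subseteq U$ for $v,p\in P$, with $\bigcup_vA_v=U$, such that:*

*(a) every subset of an $A_v$ that meets all the sets $C_p$ has at least $M^{1-\gamma}$ elements;*

*(b) if $U'\subseteq U$ and $|U\setminus U'|<M^{1-\gamma}$, then for some $v$ the set $A_v\cap U'$ meets all the sets $C_p$.*

The norm argument for (a) follows Behrend [4] and the constructions of induced matchings in [14] and [1]. Here the underlying graph is also invariant under scaling one side by any nonzero element of $\mathbb F_q$. This is what lets Fact 1 give (b).

**Proof.** Fix a prime $q$ with $q/3\ge(3q)^{1-\gamma/2}$. Let $d$ be the largest multiple of $q^2$ with $(3q)^d\le M$. Then $d\to\infty$ with $M$, and for large $M$,
$$(q/3)^d\ge\big(M/(3q)^{q^2}\big)^{1-\gamma/2}\ge M^{1-\gamma}.$$

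Let $P$ be the set of vectors in $\mathbb F_q^d$ in which each field element occurs $d/q$ times. For $v,p\in P$, write $v\sim p$ if each pair in $\mathbb F_q^2$ occurs as $(v_j,p_j)$ for exactly $d/q^2$ coordinates $j$.

For fixed $v$, the number of $p$ with $v\sim p$ is the $q$th power of a central multinomial coefficient. That coefficient is the largest of at most $(d+1)^q$ coefficients summing to $q^{d/q}$. So there are at least
$$\Delta=q^d/(d+1)^{q^2}$$
such $p$. In particular $|P|\ge\Delta$. For large $d$ we have $\Delta/2\ge(q/3)^d$.

For $w\in\mathbb F_q^d$, let $[w]\in\{0,\dots,q-1\}^d$ be its integer representative. For $v\sim p$ and $\lambda\in\mathbb F_q$, put
$$u(\lambda,v,p)=\big(\lambda,\ [\lambda v]+[p]\big),$$
where the addition is in $\mathbb Z^d$. Let $U$ consist of these elements and one new symbol $\hat v$ for each $v\in P$. For large $d$ we have $|U|\le q(2q)^d+q^d\le M$. Define
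$$A_v=\{u(\lambda,v,p):\lambda\in\mathbb F_q,\ v\sim p\}\cup\{\hat v\},$$
$$C_p=\{u(\lambda,v,p):\lambda\in\mathbb F_q,\ v\sim p\}\cup\{\hat v:v\not\sim p\}.$$

*Part (a).* We claim that, whenever $v\sim p$,
$$A_v\cap C_p=\{u(\lambda,v,p):\lambda\in\mathbb F_q\}.$$
The right side is contained in the left, and $\hat v\notin C_p$. So consider an element $u(\lambda,v,p')=u(\lambda,v',p)$, where $v\sim p'$ and $v'\sim p$. Put $x=[\lambda v]$ and $x'=[\lambda v']$. Then $x-x'=[p]-[p']$.

The pairs $(v,p)$ and $(v,p')$ have the same coordinate statistics, so $\langle x,[p]\rangle=\langle x,[p']\rangle$. Hence $\langle x,x-x'\rangle=0$. Also $\|x\|=\|x'\|$, since $v,v'\in P$. Therefore
$$\|x-x'\|^2=2\langle x,x-x'\rangle=0.$$
This gives $p=p'$ and proves the claim.

Given $v$, the element $u(\lambda,v,p)$ determines $p$. So the sets $A_v\cap C_p$ with $v\sim p$ are pairwise disjoint. There are at least $\Delta$ of them, and (a) follows.

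*Part (b).* Suppose that for every $v$ there is a $p(v)$ such that $A_v\cap C_{p(v)}$ misses $U'$. It suffices to show that $K=\bigcup_v(A_v\cap C_{p(v)})$ has at least $(q/3)^d$ elements.

If $v\not\sim p(v)$ for at least half of the $v$, then $K$ contains at least $\Delta/2$ symbols $\hat v$, and we are done.

Otherwise, let $K'\subseteq\mathbb F_q^d$ be the image of the pairs in $K$ under $(\lambda,z)\mapsto z\bmod q$. Then $K'$ contains the line $\{p(v)+\lambda v:\lambda\in\mathbb F_q\}$ for at least $\Delta/2$ nonzero vectors $v$.

We pass to all directions by the usual random rotation argument (see, for example, [9]). Apply $J=\lceil2(d+1)^{q^2}d\ln q\rceil$ independent uniformly random invertible linear maps to $K'$. A fixed nonzero vector is the direction of a line in a given image with probability at least $\Delta/(2q^d)$. It fails for all $J$ images with probability at most $q^{-d}$.

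So, for some choice of the maps, the union of the images contains a line in every direction. Fact 1 gives
$$|K|\ge|K'|\ge(q/2)^d/J.$$
Since $J$ is polynomial in $d$, this is at least $(q/3)^d$ for large $d$. □

### Random Copies of the Set System

We turn to Theorem 2(a). We may assume $\delta<1$. Put $\rho=n^{\delta/8}$. Since $Q(n,r)\ge2$ for $n\ge 2$, we may also assume $s^2\ge n\rho^8$. Set
$$\theta=\frac{s}{n\rho^4},\qquad M=\Big\lfloor\frac{s^2}{n\rho^6}\Big\rfloor,\qquad\tau=\frac M\rho,\qquad y=\Big\lfloor\frac s{12}\Big\rfloor,\qquad g=\Big\lfloor\frac y{2M}\Big\rfloor.$$
For large $n$ we have $\theta\le1/2$ and $\rho^2-1\le M\le n$. Uniformly in $s$,
$$\tau=\Omega(\rho),\qquad\theta^2n=O(\tau/\rho),\qquad\theta y=\Omega(M\rho^2),\qquad g\theta=\Omega(\rho^2).$$
The last two estimates follow from $M\le\theta s/\rho^2$.

Apply Lemma 2 with $\gamma=\delta/8$, and note that $M^{1-\gamma}\ge\tau$. Call the elements of $U$ *colors*.

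Let $X$ be a set of $\lfloor n/2\rfloor-g|P|$ *points*. Since $2g|P|\le y$, we have $2|X|\ge n-y-1$. Make the following random choices independently.

(1) Choose a graph $\Gamma$ on $X$ with edge probability $\theta$. Write $\Gamma(x)$ for the set of neighbors of $x$.

(2) For each *copy* $i\in\{1,\dots,g\}$, choose $X_i\subseteq X$ by including each point with probability $\theta$.

(3) For each $i$ and $x\in X_i$, choose a uniform color $\chi_i(x)\in U$ and a uniform bit $\sigma_i(x)$.

A *role* is a pair $(x,a)\in X\times\{0,1\}$, and $x$ is its point. The role is *active* in copy $i$ if $x\in X_i$ and $\sigma_i(x)=a$. Its color in that copy is then $\chi_i(x)$.

**Lemma 3.** *For large $n$, these choices can be made so that the following hold.*

*(P1) $|X_i\cap X_{i'}|<\tau$ for $i\ne i'$, and $|X_i\cap\Gamma(x)|<\tau$ for all $i$ and $x$.*

*(P2) Every role is active in some copy, and $\Gamma(x)\not\subseteq\Gamma(x')$ for $x\neq x'$.*

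*(P3) There are no $2y$ distinct points $x_1,\dots,x_y,x'_1,\dots,x'_y$ such that, for all $j\ne l$, we have $x'_j\in\Gamma(x_l)$ if and only if $x'_l\in\Gamma(x_j)$.*

*(P4) For every set $Y$ of $y$ roles with distinct points, there is a copy in which fewer than $\tau$ colors fail to appear on the active roles of $Y$.*

**Proof.** We show that each property fails with probability $o(1)$.

In (P1) there are at most $2n^2$ intersections. The size of each is binomial, with mean at most $\theta^2n\le\tau/6$. By the Chernoff bound, it reaches $\tau$ with probability at most $2^{-\tau}$.

Property (P2) fails with probability at most $ne^{-g\theta/2}+n^2e^{-\theta(|X|-2)/2}$.

For (P3), fix the $2y$ points. The $\binom y2$ equivalences involve disjoint pairs of potential edges, so they are independent. Each holds with probability $1-2\theta(1-\theta)\le1-\theta$. The failure probability is thus at most $n^{2y}e^{-\theta y(y-1)/2}$.

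For (P4), fix $Y$, a copy, and a set of at least $\tau$ colors. Independently, each role of $Y$ is active with one of these colors with probability at least $\theta\tau/(2M)=\theta/(2\rho)$. Summing over the sets of colors, this copy fails for $Y$ with probability at most
$$2^Me^{-\theta y/(2\rho)}\le e^{-\theta y/(4\rho)}.$$
All $g$ copies fail with probability at most $e^{-g\theta y/(4\rho)}=e^{-\Omega(\rho y)}$. There are at most $n^y$ choices of $Y$. □

Fix choices satisfying Lemma 3.

### The Hard Graphs

The vertex set $V$ consists of
$$V_1=\{x^0,x^1:x\in X\},$$
$$V_2=\{\alpha[i,v]:1\le i\le g,\ v\in P\},$$
$$V_3=\{\beta[i,p]:1\le i\le g,\ p\in P\},$$
and one further vertex if $n$ is odd. Thus $|V|=n$ and $|V\setminus V_1|\le y+1$. We call $x$ the point of both $x^0$ and $x^1$. Superscripts are read modulo 2.

For $e\in\{0,1\}^X$, let $G_e$ be the graph whose **non-edges** are the following pairs, with all indices ranging freely:
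$$E_1=\{x^az^b:z\in\Gamma(x)\},$$
$$E_2=\{x^{\sigma_i(x)+e_x}\,\alpha[i,v]:x\in X_i,\ \chi_i(x)\in A_v\},$$
$$E_3=\{x^a\,\beta[i,p]:x\in X_i,\ \chi_i(x)\notin C_p\}.$$

Two kinds of non-neighborhood in $G_e$ do not depend on $e$:
$$R_{i,p}=\overline N(\beta[i,p]),\qquad T_{(x,a)}=\overline N(x^{a+e_x}).$$
Indeed, only $E_2$ depends on $e$. The set $T_{(x,a)}$ contains $\alpha[i,v]$ exactly when $(x,a)$ is active in copy $i$ with a color in $A_v$.

Let $f$ reject all subsets of the sets $R_{i,p}$ and $T_{(x,a)}$, and accept every other set.

**Lemma 4.** *Let $S\subseteq V_1$, and suppose every point $x$ of $S$ satisfies $x\in X_i$ and $\chi_i(x)\in A_v$. Then $f$ accepts $S$ if and only if these colors meet every $C_p$. In that case $S$ has at least $\tau$ distinct points.*

**Proof.** If the colors miss $C_p$, then $S\subseteq R_{i,p}$.

If they meet every $C_p$, then $S$ lies in no $R_{i,p}$. By Lemma 2(a), it has at least $\tau$ colors, and hence at least $\tau$ points. By (P1), it then lies in no $R_{i',p}$ with $i'\ne i$, and in no $T_{(x,a)}$. □

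**Lemma 5.** *For uniform $e$ and any fixed $S\subseteq V$, the graph $G_e$ disagrees with $f$ on $S$ with probability at most $n2^{-\tau}$.*

**Proof.** Every set rejected by $f$ is rejected by $G_e$. So a disagreement requires that $f$ accepts $S$ and that $S\subseteq\overline N(\alpha[i,v])$ for some $i$ and $v$.

If this inclusion is possible for some $e$, then Lemma 4 shows that $S$ has at least $\tau$ points. The inclusion determines $e_x$ at each of them, so it has probability at most $2^{-\tau}$. There are at most $n$ pairs $(i,v)$. □

**Lemma 6.** *No $(n-s)$-hypothesis agrees with $f$ everywhere.*

**Proof.** We first check that the sets $T_\omega$, as $\omega$ ranges over the roles, are distinct maximal rejected sets.

By (P2) and $\bigcup_vA_v=U$, each $T_\omega$ meets $V_2$. So it lies in no $R_{i,p}$. The sets $T_{(x,0)}$ and $T_{(x,1)}$ have disjoint nonempty intersections with $V_2$, so they are incomparable. Sets $T_\omega$ belonging to different points are incomparable by (P2).

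Now suppose that $H$ is an $(n-s)$-hypothesis agreeing with $f$. There are distinct vertices $c(\omega)$ of $H$ with $\overline N_H(c(\omega))=T_\omega$. The number of roles with $c(\omega)\in V_1$ is at least
$$2|X|-(n-s)-(y+1)\ge s-2y-2\ge9y.$$
Call such a role *displaced* if $\omega$ and $c(\omega)$ have different points.

We claim that fewer than $7y$ roles are displaced. For each displaced role, join its point to the point of $c(\omega)$. This gives a loopless multigraph on $X$ of maximum degree at most 4, so each edge meets at most six others.

If there were $7y$ edges, we could greedily choose $y$ disjoint ones. Let them come from roles $\omega_1,\dots,\omega_y$, where $\omega_j$ has point $x_j$ and $c(\omega_j)$ has point $x'_j$. By $(*)$,
$$x'_j\in\Gamma(x_l)\iff c(\omega_j)\in T_{\omega_l}\iff c(\omega_l)\in T_{\omega_j}\iff x'_l\in\Gamma(x_j).$$
This contradicts (P3), and proves the claim.

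Hence at least $2y$ roles $\omega$ have $c(\omega)\in V_1$ with the same point as $\omega$. Choose a set $Y$ of $y$ such roles with distinct points. By (P4) and Lemma 2(b), there are $i$ and $v$ such that the colors in copy $i$ of
$$Y'=\{\omega\in Y:\omega\text{ is active in copy }i\text{ with a color in }A_v\}$$
meet every $C_p$. By Lemma 4, $f$ accepts $S=\{c(\omega):\omega\in Y'\}$.

On the other hand, $\alpha[i,v]\in T_\omega=\overline N_H(c(\omega))$ for each $\omega\in Y'$. By $(*)$ we get $S\subseteq\overline N_H(\alpha[i,v])$. So $H$ rejects $S$, a contradiction. □

**Proof of Theorem 2(a).** Lemmas 1, 5 and 6 give $\log_2Q(n,n-s)\ge\tau-\log_2n$. For large $n$, this is at least
$$\frac\tau2\ge\frac{s^2}{4n\rho^7}\ge\frac{s^2}{n\rho^8}=\frac{s^2}{n^{1+\delta}}.\qquad\square$$

## 5. Learning with Fewer Auxiliary Vertices

We use the algorithm of [6, Proposition 4], which derives from Valiant [15], with one change: the Learner first tests all small sets. We show that the hypotheses it needs afterwards can be represented with fewer auxiliary vertices.

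**Definition 2.** Let $G$ be a graph on $V$, and let $\emptyset\ne D\subseteq V$. For $v\in V\setminus D$, put $B_v=D\setminus N[v]$. The *traces* of $v$ are the sets $N[u]\cap B_v$ for $u\in D$.

A *repair set* is a subset of $D$ that contains some trace of each $v\in V\setminus D$. For an integer $\tau\ge0$, the pair $(G,D)$ is *$\tau$-saturated* if there is no $v\in V\setminus D$ whose traces can all be met by at most $\tau$ vertices of $B_v$.

**Lemma 7.** *If $Z$ is a repair set, then some $|Z|$-hypothesis accepts exactly the sets that meet $N[u]$ for every $u\in D$.*

**Proof.** Start with $G$. For each $z\in Z$, add an auxiliary vertex adjacent to exactly $N_G[z]$. Then make $(V\setminus D)\cup Z$ a clique.

Vertices of $D\setminus Z$ keep their neighborhoods. Together with the auxiliary vertices, they impose exactly the required conditions.

The remaining vertices impose nothing further. The new neighborhood of $z\in Z$ contains $N_G[z]$. For $v\notin D$, choose $u\in D$ with $N_G[u]\cap B_v\subseteq Z$. Then the new neighborhood of $v$ contains $N_G[u]$. □

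**Lemma 8.** *If every $\tau$-saturated pair on $n$ vertices has a repair set of size at most $r$, then*
$$Q(n,r)\le\sum_{i\le\tau}\binom ni+(n+1)^2.$$

**Proof.** The Learner keeps a list of closed neighborhoods of $G$, initially empty. Suppose it knows a non-dominating set $S$ that meets every member of the list. With at most $n$ membership queries, it extends $S$ to a maximal non-dominating set. The complement is a closed neighborhood disjoint from $S$, so it is new, and the Learner adds it to the list. There can be at most $n$ such updates.

The Learner first queries all sets of size at most $\tau$. It performs updates until each non-dominating set among them misses a member of the list. The list is then nonempty, since $\emptyset$ is non-dominating.

At any later stage, let $D$ contain one true center for each neighborhood on the list. Subsets of $B_v$ do not dominate $v$, so $(G,D)$ is $\tau$-saturated. By Lemma 7, some $r$-hypothesis accepts exactly the sets meeting every member of the list.

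The Learner finds such a hypothesis by exhaustive search, which requires only the list, and submits it. Any counterexample is a non-dominating set meeting every member of the list, and so gives another update. □

**Proof of Theorem 2(b) and (c).** If $s>n/2$, then (b) follows from the trivial bound $2^n+1$. The case $s=0$ follows from $s=1$. So let $1\le s\le n/2$, and put
$$r=n-s,\qquad\tau=\Big\lceil\frac{\ln n}{\ln(1+r/s^2)}\Big\rceil.$$

Let $(G,D)$ be $\tau$-saturated. Each set $N[u]\cap D$ with $u\in D$ is a repair set, so assume that all of them have more than $r$ elements. Then $|V\setminus D|<s$, and $|D\setminus N[u]|<s$ for every $u\in D$.

Suppose all the traces of some $v$ have more than $r/s$ elements. For each $u\in D$, a uniform element of $B_v$ lies outside $N[u]$ with probability less than
$$\frac{s}{s+r/s}=\frac1{1+r/s^2}.$$
So $\tau$ independent elements all miss $N[u]$ with probability less than $1/n$. With positive probability they meet every trace, contrary to saturation.

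Thus every $v\in V\setminus D$ has a trace of size at most $r/s$. The union of these traces is a repair set of size at most $r$. Lemma 8 gives
$$Q(n,n-s)\le(n+1)^\tau+(n+1)^2.$$

Since $\ln(1+x)\ge x/(1+x)$, we have $\tau\le(1+2s^2/n)\ln n+1$, which proves (b). If $s\le n^{1/2-\delta}$, then $r/s^2\ge n^{2\delta}/2$, so $\tau\le1/\delta+1$ for large $n$. This proves (c). □

**Proof of Theorem 3.** Fix $0<\kappa<1/2$ and put $\tau=\lfloor\kappa n\rfloor$. We show that, for large $n$, every $\tau$-saturated pair has a repair set of size at most $\varepsilon n$. Since $\kappa$ is arbitrary, Lemma 8 then gives the theorem.

A vertex with an empty trace needs no repair. Consider only the other vertices $v\in V\setminus D$, and assume there is at least one.

Choose a constant $j$ with $(1-\kappa/4)^j\le\kappa/4$. Select each element of $B_v$ with probability $\kappa/4$, and then add one element from each trace of size greater than $j$ that was missed. Taking expectations shows that at most $\kappa n/2$ vertices meet all these large traces.

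Let $D_v\subseteq D$ be maximal such that the traces $N[u]\cap B_v$ with $u\in D_v$ are pairwise disjoint and have size at most $j$. Their union meets every trace of size at most $j$. Saturation therefore gives $|D_v|\ge\xi n$, where $\xi=\kappa/(2j)$.

Form a bipartite graph on two copies of $D$, joining $u$ on the left to $x$ on the right when $x\in N[u]$. We mark some of its edges in steps. Suppose that, for some $v$, at least $\xi n/2$ vertices $u\in D_v$ have an unmarked edge into $B_v$. Mark one such edge at each of them. Repeat as long as possible.

The edges marked in one step form an induced matching, because the traces involved are disjoint. By Fact 2, at most $\mu^2n^2$ edges are marked, where $\mu=\mu(n)\to0$. Call a left vertex *light* if it has at most $\mu n$ marked edges. At most $\mu n$ left vertices are not light.

When the marking stops, each $v$ has at least $\xi n/2-\mu n\ge\xi n/4$ light vertices $u\in D_v$ all of whose edges into $B_v$ are marked.

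Choose $\ell$ light vertices uniformly and independently, and let $Z$ be the set of right ends of their marked edges. For each $v$, the probability that $Z$ contains no trace of $v$ is at most $(1-\xi/4)^\ell$. For every such $v$, add one of its traces of size at most $j$. The result is a repair set of expected size at most
$$\ell\mu n+jn(1-\xi/4)^\ell.$$
This is at most $\varepsilon n$ when $\ell$ is a sufficiently large constant and $n$ is large. □

## 6. Lower Bounds for the Slices

In this section, acceptance and rejection refer only to $k$-sets.

**Proof of Theorem 4(a).** Partition $V$ into $\{v\}$, $Z=\{z_1,\dots,z_k\}$, and a set $Y$ of $n-k-1$ vertices. Let $f$ reject exactly the $k$ sets
$$T_i=\{v\}\cup(Z\setminus\{z_i\}).$$

Choose a uniform $k$-subset $\{u_1,\dots,u_k\}$ of $Y$. The non-edges of $G$ join each $u_i$ to the vertices of $T_i$. Then $\overline N(u_i)=T_i$ and $\overline N(v)=\{u_1,\dots,u_k\}$, while all other non-neighborhoods have fewer than $k$ elements. So $G$ disagrees with $f$ only on the chosen set, and we may take $\eta=1/\binom{n-k-1}k$.

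Suppose a graph $H$ on $V$ agrees with $f$. Choose vertices $c_i$ with $T_i\subseteq\overline N_H(c_i)$. They are distinct, since the union of any two of the $T_i$ contains the accepted set $Z$.

By $(*)$, the $k$-set $\{c_1,\dots,c_k\}$ lies in $\overline N_H(v)$. It is therefore rejected and does not contain $v$. But every set rejected by $f$ contains $v$. Lemma 1 completes the proof. □

**Proof of Theorem 4(b).** Take disjoint $t$-sets $Z_1,\dots,Z_k$ in $V$, with union $Z$. Let $Y=V\setminus Z$ and $m=|Y|=n-kt$, so that $t\le m\le t^k$.

A *transversal* is a set consisting of one vertex from each $Z_j$. Identify the transversals with $\mathbb Z_t^k$, and list them one coset of the diagonal subgroup at a time. Let $T_1,\dots,T_m$ be the first $m$. The transversals in each coset partition $Z$, so each $z\in Z$ lies in at most $\lceil m/t\rceil\le2m/t$ of the $T_i$. Let $f$ reject exactly $T_1,\dots,T_m$.

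Order $Y$ uniformly at random as $u_1,\dots,u_m$. The non-edges of $G$ join each $u_i$ to the vertices of $T_i$. Then $G$ and $f$ can disagree on $S$ only if $S\subseteq\overline N(z)$ for some $z\in Z$.

Each such $\overline N(z)$ is a uniform subset of $Y$ of a fixed size at most $2m/t$. So we may take $\eta=kt(2/t)^k$.

Suppose an $r$-hypothesis $H$ agrees with $f$. Any $(k+1)$-set contains a vertex outside $Z$ or two vertices of one $Z_j$. Since $k\ge2$, it then contains a $k$-set that is not a transversal. Hence every non-neighborhood of $H$ has at most $k$ elements, and $T_i=\overline N_H(c_i)$ for distinct vertices $c_i$.

By $(*)$, each $c_i$ that belongs to $V$ lies in $\overline N_H(z)$ for some $z\in Z_1$. So at most $kt$ of the $c_i$ belong to $V$, and
$$r\ge m-kt=n-2kt>n-s.$$
Lemma 1 now gives $Q_k(n,n-s)\ge t^{k-1}/(k2^k)$. □
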